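\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\YY}{\mathbb Y}
\newcommand{\WW}{\mathbb W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\mle}{\widehat p}
\newcommand{\lmle}{\widehat\psi}
\newcommand{\emp}{\bar p}
\newcommand{\Gh}{\widehat G_0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Asymptotics of the discrete log-concave maximum likelihood estimator on unbounded supports and a critical moment}
\author{Claude}
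\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the weak limit of the log-concave maximum likelihood estimator (MLE) of a probability mass function (pmf) on $\ZZ$, with no restriction on the support or the knots, and whether or not the model is well specified. If the true pmf has a finite moment of order $2.39$, the MLE converges at rate $\sqrt n$, as a process in an exponentially weighted $\ell_1$ space. This covers every log-concave pmf, including the geometric. The moment condition is nearly optimal: we construct a pmf with a finite moment of order $2.38$ for which the rate $\sqrt n$ fails at a fixed point. For tails that decay more slowly than any exponential, the rate is $\sqrt n$ if and only if the variance is finite, and stable limits can occur otherwise.
\end{abstract}

\section{Introduction}

Log-concavity allows a distribution to be estimated by maximum likelihood without a parametric model or a tuning parameter. For densities, the pointwise limit theory is due to \citet{BRW09}, and consistency under misspecification to \citet{CS10} and \citet{DSS11}. For a pmf $p_0$ on $\ZZ$, the log-concave MLE $\mle_n$ was introduced by \citet{W08}. \citet{BJRP13} showed that it converges to the Kullback--Leibler (KL) projection $\mle_0$ of $p_0$.

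The main theorem of \citet[Theorem 4.4]{BJRP13} concerns the limit of $\sqrt n(\mle_n(x)-\mle_0(x))$ at one point $x$. In the well-specified setting it assumes one-sided support and that $x$ lies between two knots a finite distance apart, which rules out the geometric distribution. In the misspecified setting it assumes bounded support. Global results for unbounded support were left open there. Moreover, \citet[Section 4]{BDK17} observed that the limit given in that theorem, which involves only the stretch between the two knots, is not correct.

In this work we obtain the correct limit, for the whole process, and remove the restrictions on support and knots. Section \ref{sec:KL} recalls the KL projection. In Section \ref{sec:prop} we show that the projection satisfies a Lipschitz bound, and is directionally differentiable, at every pmf with a finite mean.

Section \ref{sec:asym} contains the asymptotic results. Theorem \ref{thm:main} gives the weak limit of $\sqrt n(\mle_n-\mle_0)$ under the sole assumption that $p_0$ has a finite moment of order $2.39$. Since the MLE reproduces the sample mean, one might expect a finite variance to be the right condition. It is not: Theorem \ref{thm:counter} shows that even a moment of order $2.38$ is insufficient. Thus the estimator has a critical order of moments, and it lies between $2.38$ and $2.39$. Theorem \ref{thm:heavy} treats heavy tails, including those with infinite variance.

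Limits of the whole process are known for monotone pmfs \citep{JW09} and, for finite support, for the least squares estimator of a convex pmf \citep{BDK17}. Our description of the limit is modelled on the latter. For log-concave densities, \citet{BS21} proved that the projection is locally H\"older continuous of order $1/4$ from the Wasserstein to the Hellinger distance. This gives rates under misspecification, but they are slower than $\sqrt n$ and do not yield a limit law. Our proofs use three existing ideas. The first is the replacement of a log-density by a majorant with linear tails \citep{DSS11,BS21}. The second is the geometric decay of the kernel of a spline projection \citep{DDW75,CT87}. The third is that a weighted least squares solution is a convex combination of solutions of subsystems \citep{BT90}. We prove the versions that we need.

Section \ref{sec:disc} is a short discussion. The proofs are in the Appendix.

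\section{The Kullback--Leibler projection}\label{sec:KL}

Write $\Delta\psi(x)=\psi(x+1)-2\psi(x)+\psi(x-1)$ and $\ip fg=\sum_zf(z)g(z)$, and let $\mu(p)$ be the mean of a pmf $p$. A pmf $e^\psi$ is log-concave if its support is an interval of $\ZZ$ on which $\Delta\psi\le0$. By a \emph{knot} we always mean an internal knot, that is, a point $x$ with $\psi(x\pm1)>-\infty$ and $\Delta\psi(x)<0$.

We use two results from \citet[Theorems 2.4 and 3.1]{BJRP13}. First, if $p$ has a finite mean, and hence finite entropy, there is a unique log-concave pmf $\mle$ that maximises $\ip{\log\mle}{p}$. This is the KL projection of $p$. Second, the MLE $\mle_n=\exp\lmle_n$, which is the projection of the empirical pmf $\emp_n$, has knots only at observations. The second result is due to \citet{W08}. The following characterisation is a form of \citet[Lemma 2.5]{BJRP13}.

\begin{lemma}\label{lem:char}
Let $p$ have a finite mean. A log-concave pmf $\tilde p$ equals $\mle$ if and only if its support is the smallest interval containing the support of $p$, $\mu(\tilde p)=\mu(p)$, and
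\[
\sum_z(z-x)_+\,\tilde p(z)\le\sum_z(z-x)_+\,p(z)\quad\text{for all }x\in\ZZ,
\]
with equality at the knots of $\log\tilde p$.
\end{lemma}

As the means agree, $(z-x)_+$ may be replaced here by $(x-z)_+$.

From now on $p_0$ is a pmf with a finite mean that is not a point mass, and $\lmle_0=\log\mle_0$. We translate it so that $0$ is a mode of $\mle_0$. Let $\cS$ be the support of $\mle_0$, and for an interval $I$ let $I^\circ=\{x:x\pm1\in I\}$. For $x\in\cS^\circ$ put
\[
e_x(z)=\begin{cases}(z-x)_+,&x\ge0,\\ (x-z)_+,&x<0,\end{cases}
\qquad G_p(x)=\ip{e_x}{p},\qquad G_0=G_{p_0},\qquad \Gh=G_{\mle_0}.
\]
Every function $\phi:\cS\to\RR$ has the expansion
\begin{equation}\label{eq:expand}
\phi(z)=\phi(0)+\nu(\phi)z+\sum_{x\in\cS^\circ}\Delta\phi(x)e_x(z),
\end{equation}
where $\nu(\phi)=\phi(0)-\phi(-1)$ if $-1\in\cS$, and $\nu(\phi)=\phi(1)-\phi(0)$ otherwise. By Lemma \ref{lem:char}, $0<\Gh\le G_0$, and the set $\cK$ of knots of $\lmle_0$ is contained in
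\[
\cE=\{x\in\cS^\circ:\Gh(x)=G_0(x)\}.
\]
In the well-specified setting $\cE=\cS^\circ$.

\section{Properties of the projection}\label{sec:prop}

\subsection{A Lipschitz bound}

For a pmf $p$ on $\cS$ with a finite mean, define $Y_p$ on $\{*\}\cup\cS^\circ$ by $Y_p(*)=\mu(p)-\mu(p_0)$ and $Y_p(x)=G_p(x)-G_0(x)$. We measure the distance from $p$ to $p_0$ by
\[
\delta_\theta(p)=|Y_p(*)|+\sup_{x\in\cS^\circ}\frac{|Y_p(x)|}{G_0(x)}\,\Gh(x)^{1-\theta}.
\]
A smaller $\theta$ puts less weight on the tails. Throughout,
\[
\theta_0=0.1402.
\]

\begin{theorem}\label{thm:lip}
Let $\theta_0<\theta'<\theta<1/2$. There are positive constants $\delta_0,\kappa,C$, depending only on $p_0,\theta,\theta'$, such that if $\delta=\delta_\theta(p)\le\delta_0$, then
\begin{align}
|\mle(z)-\mle_0(z)|&\le C\delta\,e^{-2\kappa|z|}&&\text{for all }z,\label{eq:lip1}\\
|\mle(z)-\mle_0(z)|&\le C\delta\,\mle_0(z)^{\theta'}&&\text{whenever }\mle_0(z)^{1-\theta'}\ge\delta.\label{eq:lip2}
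\end{align}
\end{theorem}

We write $\ell_1^\kappa$ for the space of sequences on $\cS$ with norm $\sum_ze^{\kappa|z|}|f(z)|$.

\subsection{Differentiability}

Consider the cone
\[
\cC=\{g:\cS\to\RR\ :\ \Delta g=0\text{ on }\cS^\circ\setminus\cE,\ \ \Delta g\le0\text{ on }\cE\setminus\cK\},
\]
and let $\cC_N$ consist of those $g\in\cC$ with $\Delta g(x)=0$ for $|x|>N$. Given $y:\{*\}\cup\cS^\circ\to\RR$, define the least squares functional on $\cC_N$ by
\begin{equation}\label{eq:LS}
\Phi(g)=\tfrac12\ip{g^2}{\mle_0}-L_y(g),\qquad L_y(g)=\nu(g)y(*)+\sum_x\Delta g(x)y(x).
\end{equation}
Over the whole of $\cC$ the least squares problem need not have a finite minimum. The next result shows that its optimality conditions nevertheless have a unique solution of controlled growth.

\begin{proposition}\label{prop:LS}
Suppose that $\sup_{\cE}|y|/\Gh^{\,\theta}<\infty$ for some $\theta>\theta_0$. Then there is exactly one $g\in\cC$ such that
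\begin{itemize}
\item[(i)] $\sup_\cS|g|\,\mle_0^{\,1-\vartheta}<\infty$ for some $\vartheta>\theta_0$;
\item[(ii)] $\sum_z\mle_0(z)g(z)=0$ and $\sum_zz\,\mle_0(z)g(z)=y(*)$;
\item[(iii)] $\ip{e_x}{\mle_0g}\le y(x)$ for all $x\in\cE$, with equality if $x\in\cK$ or $\Delta g(x)\ne0$.
\end{itemize}
This function, denoted by $g^*_y$, is the pointwise limit as $N\to\infty$ of the minimiser of $\Phi$ over $\cC_N$.
\end{proposition}

In particular $g_y^*$ is a measurable function of $y$.

\begin{theorem}\label{thm:diff}
Let $\theta$ and $\kappa$ be as in Theorem \ref{thm:lip}. Let $p_n$ be pmfs on $\cS$ and let $r_n\to\infty$. If $r_n\delta_\theta(p_n)$ is bounded and $r_nY_{p_n}\to y$ pointwise, then $y$ satisfies the condition of Proposition \ref{prop:LS}, and the projections satisfy $r_n(\widehat{p_n}-\mle_0)\to\mle_0g^*_y$ in $\ell_1^\kappa$.
\end{theorem}

\section{Asymptotic behaviour of the MLE}\label{sec:asym}

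Let $X,X_1,X_2,\ldots$ be independent with pmf $p_0$. In this section we take $\theta=0.14025$, fix any $\theta'\in(\theta_0,\theta)$, and let $\kappa$ be given by Theorem \ref{thm:lip}.

\subsection{Tightness}

Let $X^+$ and $X^-$ be the positive and negative parts of $X$, and put $\xi_n^\pm=n^{-1}\sum_{i\le n}X_i^\pm-EX^\pm$. We consider the following condition on the two tails.
\begin{itemize}
\item[(T)] $E|X|<\infty$, and each $V\in\{X^+,X^-\}$ satisfies either $EV^{2.39}<\infty$ or $x^{-1}\log P(V\ge x)\to0$ as $x\to\infty$.
\end{itemize}

\begin{proposition}\label{prop:tight}
Under {\rm(T)}, $\delta_\theta(\emp_n)\le C(|\xi_n^+|+|\xi_n^-|)+O_p(n^{-1/2})$ for a constant $C$.
\end{proposition}

\subsection{The limit in the well- and misspecified settings}

When $EX^2<\infty$, let $\YY$ be the centred Gaussian process on $\{*\}\cup\cS^\circ$ that has the covariance of $(X,(e_x(X))_{x\in\cS^\circ})$. Our main result is the following.

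\begin{theorem}\label{thm:main}
Suppose that $E|X|^{2.39}<\infty$, as is the case for every log-concave $p_0$. Then $g^*_\YY$ is almost surely well defined, and
\begin{equation}\label{eq:main}
\sqrt n(\mle_n-\mle_0)\tod\mle_0\,g^*_\YY\quad\text{in }\ell_1^\kappa.
\end{equation}
In particular, the convergence holds in $\ell_k$ for all $1\le k\le\infty$. Moreover, with $\widehat F_n$ and $\widehat F_0$ the distribution functions of $\mle_n$ and $\mle_0$,
\[
\sqrt n(\lmle_n(x)-\lmle_0(x))\tod g^*_\YY(x)\quad(x\in\cS),\qquad
\sqrt n(\widehat F_n-\widehat F_0)\tod\sum_{z\le\,\cdot}\mle_0(z)g^*_\YY(z)\quad\text{in }\ell_\infty.
\]
\end{theorem}

If $\cE=\cK$, then $\cC$ is a linear space and the limit is Gaussian. For a geometric $p_0$, the cone $\cC$ consists of all concave functions on $\{0,1,\ldots\}$.

\begin{remark}
The value of $g$ at a knot enters the constraints on both sides of that knot, so the limit does not in general split into one problem for each stretch. Take $p_0=(2,2,2,1)/7$ on $\{0,1,2,3\}$, and let $\WW$ be the weak limit of $\sqrt n(\emp_n-p_0)$. Here $L_\YY(g)=\ip g\WW$, the only constraint is $\Delta g(1)\le0$, and the limit at $1$ is $\WW(1)+\frac13(\Delta\WW(1))_+$. It has a positive mean. The problem on the stretch $\{0,1\}$ used in \citet[Theorem 4.4]{BJRP13} gives $\WW(1)$. This illustrates the observation of \citet{BDK17}.
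\end{remark}

\subsection{The moment condition}

\begin{theorem}\label{thm:counter}
There are a pmf $p_0$ on $\{0,1,\ldots\}$ with $EX^{2.38}<\infty$ and a sequence $n_k\to\infty$ such that $\sqrt{n_k}\,|\mle_{n_k}(0)-\mle_0(0)|\to\infty$ in probability.
\end{theorem}

The mechanism can be described informally. Suppose that $\mle_0$ falls by a factor $e^9$ from each knot to the next. The influence of an observation on $\mle_n(0)$ then changes sign and grows by a factor of about $3.5$ from knot to knot. At $z$ it is therefore of size $\mle_0(z)^{-c}$, with $c\approx(\log3.5)/9\approx0.14$. A small mass placed after a long gap can make the variance of this influence infinite, while keeping the $m$th moment finite, for $m$ up to $1+1/(1-2c)$.

\subsection{Heavy tails}

The example in Theorem \ref{thm:counter} has a tail that returns infinitely often to an exponentially small level. Under (T), a finite variance is the exact condition.

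\begin{theorem}\label{thm:heavy}
Suppose that {\rm(T)} holds.
\begin{itemize}
\item[(a)] The following are equivalent: $EX^2<\infty$; the convergence \eqref{eq:main} holds; $\sqrt n(\mle_n(x)-\mle_0(x))=O_p(1)$ for every $x$.
\item[(b)] If $r_n\to\infty$, $r_n=o(\sqrt n)$ and $r_n(\xi_n^+,\xi_n^-)\tod(Z_+,Z_-)$, then $r_n(\mle_n-\mle_0)\tod\mle_0g^*_y$ in $\ell_1^\kappa$. Here $y(*)=Z_+-Z_-$, $y(x)=Z_+$ for $x\ge0$, and $y(x)=Z_-$ for $x<0$.
\end{itemize}
\end{theorem}

For instance, if $p_0(z)\propto(1+z)^{-1-\alpha}$ on $z\ge0$ with $1<\alpha<2$, then (b) applies with $r_n=n^{1-1/\alpha}$, $Z_-=0$, and $Z_+$ stable of index $\alpha$.

\section{Discussion}\label{sec:disc}

Let $m^*$ be the infimum of those $m>1$ for which a finite $m$th moment implies $\sqrt n$-consistency of the MLE at every point. Theorems \ref{thm:main} and \ref{thm:counter} give
\[
2.38\le m^*\le2.39.
\]
We have not determined the exact value of $m^*$, nor what happens at $m^*$ itself. Our constants depend on $p_0$, so the results are not uniform over a moment class. Proposition \ref{prop:LS} allows the limit to be approximated by finite least squares problems. To use this for confidence intervals one would have to estimate both $\cK$ and $\cE$, which we do not pursue.

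\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:char}]
The function $\log\mle$ maximises $\ip\psi p-\sum_ze^{\psi(z)}$ over concave $\psi$. It is finite on the support of $p$, and any mass outside the smallest interval containing that support would lower the criterion. Since $\mle$ has at most geometric tails, we may differentiate the criterion in the admissible directions $\pm z$, $-(z-x)_+$ and, at a knot, $(z-x)_+$. This gives the conditions. Conversely, let $\tilde p$ satisfy them. Expanding $\log\tilde p$ and $\log\mle$ as in \eqref{eq:expand}, and using monotone convergence and Gibbs' inequality, we get
$\ip{\log\tilde p}{p}=\ip{\log\tilde p}{\tilde p}\ge\ip{\log\mle}{\tilde p}\ge\ip{\log\mle}{p}$. Hence $\tilde p=\mle$.
\end{proof}

In what follows $\rho=\mle_0$. The letters $c,C$ denote positive constants that depend only on $p_0$ and the exponents involved. By log-concavity there is $q<1$ such that
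\begin{equation}\label{eq:geom}
\rho(z')\le Cq^{|z'-z|}\rho(z)\quad\text{whenever $z$ lies between $0$ and $z'$.}
\end{equation}
For $x\in\cS^\circ$, let $x'=x+1$ if $x\ge0$ and $x'=x-1$ otherwise. Then
\begin{equation}\label{eq:G}
\rho(x')\le\Gh(x)\le C\min_{|z-x|\le1}\rho(z).
\end{equation}
By \eqref{eq:geom}, the sets $\{t/2<\rho\le t\}$ have boundedly many points. So for $s>0$ and $0<\tau\le1/2$, with sums over $\cS$,
\begin{equation}\label{eq:sums}
\sum_{\rho\ge\tau}\rho^{-s}\le C\tau^{-s},\qquad
\sum_{\rho<\tau}\rho^s\log(1/\rho)\le C\tau^s\log(1/\tau).
\end{equation}
For a finite set $T\subset\cS^\circ$, let $V_T$ be the span of $1$, $z$ and $e_x$, $x\in T$, as functions on $\cS$. If $|y(*)|\le\gamma$ and $|y|\le\gamma\Gh^{\,\theta}$ on $T$, then \eqref{eq:G} gives
\begin{equation}\label{eq:Ly}
|L_y(\phi)|\le C\gamma\ip{|\phi|}{\rho^\theta},\qquad\phi\in V_T.
\end{equation}

\subsection{Weighted spline projections}

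\begin{lemma}\label{lem:num}
For all $\beta>0$ and all integers $h\ge1$,
\[
\sum_{j=1}^hj(h-j)e^{-\beta j}\le e^{\theta_0\beta h}\sum_{j=1}^hj^2e^{-\beta j}.
\]
\end{lemma}

\begin{proof}
Let $\chi_j(s)=(1-|s-j|)_+$. The integral $\int\chi_j(s)e^{-\beta s}ds$ is $e^{-\beta j}$ times a factor that does not depend on $j$. By concavity and convexity respectively,
\[
\sum_{j=1}^hj(h-j)\chi_j(s)\le s(h-s)1_{[0,h]}(s),\qquad\sum_{j=1}^hj^2\chi_j(s)\ge s^21_{[0,h]}(s).
\]
With $t=\beta h$, the ratio of the two sums in the lemma is therefore at most
\[
\frac{\int_0^ts(t-s)e^{-s}ds}{\int_0^ts^2e^{-s}ds}=\frac{t-2+\pi(t)}2,\qquad
\pi(t)=\frac{t^3/2}{e^t-1-t-t^2/2}.
\]
It remains to show that $\pi(t)\le f(t):=2e^{\theta_0t}-t+2$. By the exponential series, $\pi$ decreases from $\pi(0+)=3$. The function $f$ is convex, and its minimum $0.0632\ldots$ is attained at $t=9.069\ldots$. The table gives an upper bound for $\pi(t_i)$ and a lower bound for $f$ on $[t_i,t_{i+1}]$, the last interval being $[8.6,\infty)$.
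\[
\begin{array}{c|ccccccccc}
t_i&0&1&2.5&4&5.4&6.7&7.6&8.2&8.6\\\hline
\pi\le&3&2.30&1.41&0.77&0.40&0.193&0.112&0.077&0.060\\
f\ge&3.30&2.33&1.50&0.86&0.41&0.204&0.114&0.078&0.063
\end{array}
\]
Thus $\pi\le f$ on each interval.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\theta_0<\theta<1/2$. For finite $T\subset\cS^\circ$ and $x\in\cS$, define $k\in V_T$ by $\ip\phi{\rho k}=\phi(x)$ for all $\phi\in V_T$. Then $\ip{|k|}{\rho^\theta}\le C\rho(x)^{\theta-1}$, where $C$ does not depend on $T$ or $x$.
\end{lemma}

\begin{proof}
From $\rho(x)k(x)^2\le\ip k{\rho k}=k(x)$ we get $\ip k{\rho k}\le1/\rho(x)$, and so $|k(z)|\le(\rho(x)\rho(z))^{-1/2}$ for all $z\in\cS$. Let
\[
[a,b]=\{z:\rho(z)\ge\rho(x)\}\cup(\cS\cap[-1,1]).
\]
This interval contains $x$ and has at least two points. On it $\rho\ge c\rho(x)$. Hence $|k|\le C/\rho(x)$ there, and by \eqref{eq:sums} its contribution to $\ip{|k|}{\rho^\theta}$ is at most $C\rho(x)^{\theta-1}$. We now treat $z>b$; the case $z<a$ is symmetric.

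Let $t$ and $t+h$ be successive points of $T$ with $t\ge b$. Let $\phi\in V_T$ vanish up to $t$, agree with $k$ from $t+h$ on, and be linear in between. Then
\[
0=\phi(x)=\ip\phi{\rho k}\ge\sum_{j=1}^h\frac jh\,k(t+h)\Big\{\frac{h-j}hk(t)+\frac jhk(t+h)\Big\}\rho(t+j).
\]
It follows that
\[
|k(t+h)|\le\lambda|k(t)|,\qquad\lambda=\frac{\sum_{j=1}^hj(h-j)\rho(t+j)}{\sum_{j=1}^hj^2\rho(t+j)}\le h-1.
\]
In particular $|k(t+j)|\le(1+j)|k(t)|$ for $0\le j\le h$. If $t\ge b$ is the last point of $T$, the same bound holds for all $j$, because $\ip{e_t}{\rho k}=0$ shows that the slope of $k$ beyond $t$ is at most $|k(t)|$ in absolute value.

Let $\beta=\lim_{z\to\infty}\log(\rho(z)/\rho(z+1))\in(0,\infty]$, with $\beta=\infty$ if $\cS$ is bounded above. Suppose that $\beta<\infty$. Then $\rho(t+j)e^{\beta j}$ is nondecreasing in $j$, while $\lambda$ is the average of the decreasing function $h/j-1$ with weights $j^2\rho(t+j)$. Replacing these weights by $j^2e^{-\beta j}$ can only increase the average. So Lemma \ref{lem:num} gives $\lambda\le e^{\sigma h}$ with $\sigma=\theta_0\beta$. If $\beta=\infty$, the same bound holds with $\sigma=1$.

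The function $k$ is linear from $b-1$ up to the first point of $T\cap[b,\infty)$, or throughout if there is none. Combining the bounds above,
\[
|k(b+j)|\le C\rho(x)^{-1}(1+j)^2e^{\sigma j},\qquad j\ge1.
\]
Choose $\beta'<\beta$ with $\theta\beta'>\sigma$. Uniformly in $b\ge0$, we have $\rho(b+j)\le Ce^{-\beta'j}\rho(b+1)\le Ce^{-\beta'j}\rho(x)$. Summing over $j$ completes the proof.
\end{proof}

The next lemma passes from linear equations to one-sided conditions.

\begin{lemma}\label{lem:comp}
Let $\theta_0<\theta<1/2$, let $T\subset\cS^\circ$ be finite, and let $L$ be a linear functional on $V_T$ with $|L(\phi)|\le\gamma\ip{|\phi|}{\rho^\theta}$. Suppose that $v\in V_T$ satisfies $\ip\phi{\rho v}=L(\phi)$ for all affine $\phi$, and
\[
\Delta v(x)\{\ip{e_x}{\rho v}-L(e_x)\}\le0,\qquad x\in T.
\]
Then $|v|\le C\gamma\rho^{\theta-1}$ on $\cS$, where $C$ depends only on $\rho$ and $\theta$.
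\end{lemma}

\begin{proof}
For $U\subset T$, define $v_U\in V_U$ by $\ip\phi{\rho v_U}=L(\phi)$ for $\phi\in V_U$. With $k$ as in Lemma \ref{lem:kernel} for $U$ and $x$, we have $|v_U(x)|=|L(k)|\le C\gamma\rho(x)^{\theta-1}$. So it suffices to show that $v$ is a convex combination of the $v_U$.

Shrinking $T$, we may assume that $\Delta v\ne0$ on $T$. Then $\ip{e_x}{\rho v}-L(e_x)=-d_x\Delta v(x)$ with $d_x\ge0$. By \eqref{eq:expand}, $v$ is the minimiser over $V_T$ of
\[
\tfrac12\ip\phi{\rho\phi}+\tfrac12\sum_{x\in T}d_x(\Delta\phi(x))^2-L(\phi).
\]
Allow also $d_x=\infty$, meaning the constraint $\Delta\phi(x)=0$. Vary one weight $d=d_x$ and keep the others fixed. Let $r$ represent the functional $\phi\mapsto\Delta\phi(x)$ for the inner product defined by the remaining quadratic terms, on the subspace defined by the remaining constraints. The minimiser is
\[
v^{(d)}=v^{(0)}-\frac{d\,\Delta v^{(0)}(x)}{1+d\|r\|^2}\,r,
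\]
which lies on the segment from $v^{(0)}$ to $v^{(\infty)}$. Treating the weights in turn, we see that $v$ is a convex combination of minimisers with all $d_x\in\{0,\infty\}$. These are the $v_U$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}

If $\delta=0$, then $p=p_0$ by \eqref{eq:expand}. So let $\delta>0$ be sufficiently small. On $\cS$ put
\[
\psi=\log\mle,\qquad u=\psi-\lmle_0,\qquad w=\mle-\rho=\rho(e^u-1),
\]
where $u=-\infty$ is allowed. Let $H(x)=\ip{e_x}w$ and $\varepsilon=|Y_p|\Gh/G_0$, so that $\varepsilon\le\delta\Gh^{\,\theta}$ on $\cS^\circ$.

At a knot of $\lmle_0$ we have $G_0=\Gh$, and Lemma \ref{lem:char} gives $H\le G_p-G_0\le\varepsilon$. At a knot of $\psi$ it gives $H=G_p-\Gh\ge G_p\Gh/G_0-\Gh\ge-\varepsilon$. Thus
\begin{equation}\label{eq:sign}
H\le\varepsilon\ \text{ at knots of }\lmle_0,\qquad H\ge-\varepsilon\ \text{ at knots of }\psi.
\end{equation}

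\emph{Step 1: the tails of $\mle$.} For any fixed $\phi$ whose expansion \eqref{eq:expand} is finite, $|\ip\phi{p-p_0}|\le C_\phi\delta$. Hence, by Lemma \ref{lem:char}, $\sum|z|\mle(z)\le\sum|z|p(z)\le C$. By Markov's inequality, $\mle\ge c$ at some point of a fixed bounded set, whereas $\mle(z)\le C/|z|$ everywhere. Log-concavity now gives $R$ and $q<1$, independent of $p$, such that
\begin{equation}\label{eq:tail}
\mle(z+1)\le q\,\mle(z)\quad(z\ge R),\qquad\mle(z-1)\le q\,\mle(z)\quad(z\le-R).
\end{equation}
We may use the same $q$ here and in \eqref{eq:geom}.

\emph{Step 2: a global bound.} Let $\tau=(A\delta)^{1/(1-\theta)}$, with a constant $A\ge2$ to be chosen, and let $I=\{\rho\ge\tau\}$. This interval increases to $\cS$ as $\delta\to0$.

We first check that $\psi$ is finite on $I$. A finite endpoint of $\cS$ has positive mass under $p_0$, and hence under $p$. If $\cS$ is unbounded above and $b=\max I$, then $\Gh(b-1)\ge\tau$. So $\varepsilon(b-1)\le\Gh(b-1)/2$, which implies $G_p(b-1)>0$. Thus $p$ has mass in $[b,\infty)$. The left end is similar.

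Let $\tilde\psi$ equal $\psi$ on $I$, and continue it linearly to $\cS$, so that $\Delta\tilde\psi=0$ off $I^\circ$. Then $\psi\le\tilde\psi\le0$, by concavity and \eqref{eq:tail}. Put $\tilde u=\tilde\psi-\lmle_0\ge u$. By \eqref{eq:expand},
\begin{equation}\label{eq:energy}
\ip{\tilde u}w=\nu(u)Y_p(*)+\sum_{x\in I^\circ}\Delta u(x)H(x)+\sum_{x\in\cK\setminus I^\circ}|\Delta\lmle_0(x)|H(x).
\end{equation}
In the last sum $x'\notin I$, $|\Delta\lmle_0(x)|\le2\log(1/\rho(x'))$, and $H(x)\le\varepsilon(x)\le C\delta\rho(x')^\theta$. With \eqref{eq:G} and \eqref{eq:sums}, these bounds justify the interchange of sums in \eqref{eq:energy}. They also show that the last sum is at most $C\tau\log(1/\tau)$. By \eqref{eq:sign}, $\Delta u\,H\le|\Delta u|\,\varepsilon$ on $I^\circ$. So by \eqref{eq:G} the first two terms are together at most $C_1\delta\sum_I|u|\rho^\theta$, where $C_1$ does not depend on $A$.

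The product $\tilde uw$ is nonnegative on $I$. Outside $I$ it is negative only if $\tilde u>0>w$, and then $\tilde uw\ge-\rho\log(1/\rho)$. Therefore
\[
\sum_\cS(\tilde uw)_+\le C_1\delta\sum_I|u|\rho^\theta+C\tau\log(1/\tau).
\]
Take $A\ge4C_1$, so that $s=C_1\delta\rho^{\theta-1}\le1/4$ on $I$. Then
\[
s|u|\le\tfrac14\min(u^2,|u|)+s^2,\qquad uw\ge\tfrac12\rho\min(u^2,|u|),
\]
and $\sum_I\rho s^2\le C\delta^2\tau^{2\theta-1}\le C\tau$ by \eqref{eq:sums}. We conclude that
\begin{equation}\label{eq:global}
\sum_\cS(\tilde uw)_+\le C\tau\log(1/\tau).
\end{equation}

\emph{Step 3: linearisation.} Let $\tau'=\delta^{1/(1-\theta')}$, and now write $[a,b]=I'=\{\rho\ge\tau'\}$. As $\delta\to0$ we have $\tau\log(1/\tau)=o(\tau')$. Hence $I'\subset I$, and by \eqref{eq:global}, $\omega=\max_{I'}|u|\to0$ uniformly in $p$. At each point either $\mle\le e\rho$, or $u>1$ and $\tilde uw\ge\mle/2$. So $\mle\le C\tau'$ outside $I'$. With \eqref{eq:geom} and \eqref{eq:tail}, this gives
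\begin{equation}\label{eq:out}
\rho(b+j)+\mle(b+j)\le C\tau'q^j,\qquad j\ge1,
\end{equation}
and likewise to the left of $a$.

Let $T=(I')^\circ$, and let $v\in V_T$ agree with $u$ on $I'$. Put $y(*)=Y_p(*)$, and let $y(x)$ be the point of $[-\varepsilon(x),\varepsilon(x)]$ nearest to $H(x)$. By \eqref{eq:sign}, $\Delta v\,(H-y)\le0$ on $T$. Thus $v$ satisfies the equations and inequalities of Lemma \ref{lem:comp} for
\[
L(\phi)=L_y(\phi)+\ip\phi{\rho v-w}.
\]
We bound $L$ with the exponent $\theta'$. For $L_y$ use \eqref{eq:Ly}. Let $M=\max_{I'}|u|\rho^{1-\theta'}$, which is finite. On $I'$,
\[
|\rho v-w|\le\rho u^2\le\omega M\rho^{\theta'}.
\]
From $b-1$ on, both $\phi$ and $v$ are linear, and $|v(b-1)|,|v(b)|\le1$. So by \eqref{eq:out},
\[
\sum_{z>b}|\phi|\,|\rho v-w|\le C\tau'(|\phi(b-1)|+|\phi(b)|)\le C\delta\ip{|\phi|}{\rho^{\theta'}},
\]
because $\tau'=\delta(\tau')^{\theta'}\le\delta\rho^{\theta'}$ on $I'$. The sum over $z<a$ is similar.

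Lemma \ref{lem:comp} now gives $M\le C(\delta+\omega M)$, so that $M\le C\delta$ for small $\delta$. Since $|w|\le2\rho|u|$ on $I'$, this proves \eqref{eq:lip2}. By \eqref{eq:out}, $|w(b+j)|\le C\delta\rho(b)^{\theta'}q^j$, and similarly on the left. Together with \eqref{eq:geom}, we get $|w(z)|\le C\delta q^{\theta'|z|}$ for all $z$, which is \eqref{eq:lip1}.\qed

\subsection{Proofs of Proposition \ref{prop:LS} and Theorem \ref{thm:diff}}

\begin{proof}[Proof of Proposition \ref{prop:LS}]
We may assume that $\theta<1/2$. The minimiser $g_N$ of the strictly convex quadratic $\Phi$ over the finite-dimensional cone $\cC_N$ satisfies (ii), and satisfies (iii) for $|x|\le N$. By \eqref{eq:Ly} and Lemma \ref{lem:comp} with $T=\cE\cap[-N,N]$, the functions $|g_N|\rho^{1-\theta}$ are bounded uniformly in $N$. So every subsequence has a pointwise convergent subsequence. By dominated convergence, its limit lies in $\cC$ and satisfies (i)--(iii). It remains to prove uniqueness.

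Let $g$ and $\tilde g$ be two solutions. They satisfy (i) with a common $\vartheta\in(\theta_0,1/2)$. Put $u=g-\tilde g$. Then $\ip\phi{\rho u}=0$ for affine $\phi$, and
\[
\Delta u(x)\ip{e_x}{\rho u}\le0,\qquad x\in\cS^\circ.
\]
Indeed, the first factor vanishes off $\cE$, and the second vanishes on $\cK$. On $\cE\setminus\cK$ the product equals
\[
\Delta g(x)\{y(x)-\ip{e_x}{\rho\tilde g}\}+\Delta\tilde g(x)\{y(x)-\ip{e_x}{\rho g}\}\le0.
\]
Let $v_N$ equal $u$ on $\cS\cap[-N,N]$ and be continued linearly. It satisfies the equations and inequalities of Lemma \ref{lem:comp} with $L(\phi)=\ip\phi{\rho(v_N-u)}$. By (i) and the monotonicity of $\rho$ on each side of $0$, the function $\rho|v_N-u|$ is at most a fixed multiple of $|z|\rho^\vartheta1_{\{|z|>N\}}$. For $\vartheta'\in(\theta_0,\vartheta)$, this is at most $\gamma_N\rho^{\vartheta'}$ with $\gamma_N\to0$. Hence $|v_N|\le C\gamma_N\rho^{\vartheta'-1}$, and letting $N\to\infty$ gives $u=0$.
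\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
On $\cE$ we have $|Y_{p_n}|\le\delta_\theta(p_n)\Gh^{\,\theta}$, which gives the condition on $y$. Let $\psi_n=\log\widehat{p_n}$ and $w_n=\widehat{p_n}-\rho$. By \eqref{eq:lip1}, $r_nw_n$ is relatively compact in $\ell_1^\kappa$. Let $\rho g$ be its limit along a subsequence. Then $r_n(\psi_n-\lmle_0)\to g$ pointwise. Condition (i) follows from \eqref{eq:lip2}, and (ii) from Lemma \ref{lem:char}.

If $x\notin\cK$, then $\Delta(\psi_n-\lmle_0)(x)\le0$, so $\Delta g(x)\le0$. If $x\notin\cE$, the inequality of Lemma \ref{lem:char} for $p_n$ is eventually strict at $x$. Then $x$ is not a knot of $\psi_n$, and $\Delta g(x)=0$. Thus $g\in\cC$.

For $x\in\cE$, Lemma \ref{lem:char} gives $\ip{e_x}{w_n}\le Y_{p_n}(x)$, with equality if $x$ is a knot of $\psi_n$. This is eventually the case if $x\in\cK$ or $\Delta g(x)<0$. So (iii) holds, and $g=g^*_y$ by uniqueness.
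\end{proof}

\subsection{Proofs of the limit theorems}

Write $Y_n=Y_{\emp_n}$ and $\delta_n=\delta_\theta(\emp_n)$.

\begin{proof}[Proof of Proposition \ref{prop:tight}]
We have $Y_n(*)=\xi_n^+-\xi_n^-$. We bound the supremum over $x\ge0$; the other side is similar.

Suppose that $E(X^+)^m<\infty$ with $m=2.39$. Let $s=(m-2)/(m-1)=39/139$, and note that $s>2\theta$. H\"older's inequality gives $Ee_x(X)^2\le G_0(x)^s\{E(X^+)^m\}^{1-s}$. As $G_0\ge\Gh$,
\[
nE\sum_{x\ge0}\frac{Y_n(x)^2}{G_0(x)^2}\Gh(x)^{2-2\theta}\le C\sum_{x\ge0}\Gh(x)^{s-2\theta}<\infty.
\]
So the supremum is $O_p(n^{-1/2})$.

For any $p_0$, the identity $e_x(z)=z_+-\min(z_+,x)$ gives
\begin{equation}\label{eq:xi}
E(Y_n(x)-\xi_n^+)^2\le x^2/n,\qquad x\ge0.
\end{equation}
In the second case of (T), $G_0(x)\ge P(X>x)=e^{-o(x)}$, so $\Gh^{\,1-\theta}/G_0$ decays geometrically. Summing \eqref{eq:xi} with the squares of these weights shows that the supremum is at most $C|\xi_n^+|+O_p(n^{-1/2})$.
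\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:heavy}]
Suppose that $r_n\to\infty$, that $r_n\delta_n=O_p(1)$, and that the finite-dimensional distributions of $r_nY_n$ converge to those of a process $y$. Then $(r_nY_n,r_n\delta_n)$ is tight in a countable product of real lines. By the theorems of Prohorov and Skorokhod, every subsequence has a further subsequence with almost surely convergent versions. Since $Y_n$ determines $\emp_n$, Theorem \ref{thm:diff} applies to these versions. Hence $r_n(\mle_n-\rho)\tod\rho g^*_y$ in $\ell_1^\kappa$.

If (T) holds and $EX^2<\infty$, then Proposition \ref{prop:tight} and the central limit theorem allow us to take $r_n=\sqrt n$ and $y=\YY$. This proves \eqref{eq:main}. The other assertions of Theorem \ref{thm:main} follow by continuous mapping and the delta method. Theorem \ref{thm:heavy}(b) follows in the same way, using \eqref{eq:xi} and its counterpart for $x<0$.

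It remains to show that $EX^2<\infty$ if $w_n=\mle_n-\rho$ is $O_p(n^{-1/2})$ at every point. Let $\xi_n=|\xi_n^+|+|\xi_n^-|$. By the law of large numbers and Proposition \ref{prop:tight}, $\delta_n\to0$ in probability, so \eqref{eq:lip1} holds with probability tending to one.

We have $\xi_n^+-\xi_n^-=\sum_zzw_n(z)$. If $\cS\ne\ZZ$, one of $\xi_n^\pm$ is $O_p(n^{-1/2})$. If $\cS=\ZZ$, there is some $x\in\cK$. With probability tending to one it is a knot of $\lmle_n$, and then $\ip{e_x}{w_n}=Y_n(x)$, which differs from one of $\xi_n^\pm$ by $O_p(n^{-1/2})$. In both cases, for each fixed $N$,
\[
\xi_n\le C\sum_z(1+|z|)|w_n(z)|+O_p(n^{-1/2})\le C\xi_n\sum_{|z|>N}(1+|z|)e^{-2\kappa|z|}+O_p(n^{-1/2}),
\]
where $C$ does not depend on $N$. Taking $N$ large gives $\xi_n=O_p(n^{-1/2})$. So $n^{-1/2}\sum_{i\le n}(X_i-EX)$ is bounded in probability. By the converse of the central limit theorem \citep[Section 10.1]{LT91}, this forces $EX^2<\infty$.
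\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

\emph{Construction.} A large integer $h$ and a small $\eta>0$ will be fixed below, as will a rapidly increasing sequence $J_1<J_2<\cdots$. Let $t_0=0$ and $t_{i+1}=t_i+h_i$. Let $\rho$ be the pmf on $\{0,1,\ldots\}$ whose logarithm is linear on $[t_i,t_{i+1}]$ with slope $-\{9+\eta i/(i+1)\}/h$. With $\rho_i=\rho(t_i)/\rho(0)$, the gaps are defined recursively by
\[
h_i=\lceil\rho_i^{-0.724}\rceil\ \text{ if }i\in\{J_1,J_2,\ldots\},\qquad h_i=h\ \text{ otherwise}.
\]
We take $J_1$ so large that all $h_i\ge h$. Then $\rho_{i+1}\le e^{-9}\rho_i$. The pmf $\rho$ is log-concave, its knots are the $t_i$ with $i\ge1$, and $\Delta\log\rho(t_i)=-\eta/\{hi(i+1)\}$.

Let $\chi_i$ be the function that is linear between successive points $t_l$, equals $1$ at $t_i$, and vanishes at the other $t_l$. Define $p_0(t_i)=\ip{\chi_i}\rho$, and $p_0=0$ elsewhere. Linear interpolation at the $t_i$ reproduces affine functions and the $e_{t_i}$, and majorises every $e_x$. So $p_0$ is a pmf, and $\mle_0=\rho$ by Lemma \ref{lem:char}.

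With constants depending only on $h$ and $\eta$, we have $p_0(t_i)\asymp\rho_i$, except that
\[
p_0(t_{J_k+1})\asymp\rho_{J_k}/h_{J_k}.
\]
Also $t_{J_k}\le C\log(1/\rho_{J_k})\le Ch_{J_k}$. Since $\rho$ has all moments and $0.724\times1.38<1$,
\[
EX^{2.38}\le C+C\sum_k\rho_{J_k}h_{J_k}^{1.38}<\infty.
\]

\emph{The likelihood equations.} Write $J=J_k$ and take $n=n_k=\lceil\rho_J^{-12}\rceil$. Limits are as $k\to\infty$, and we work on events whose probability tends to one. The number $\rho_{J+1}\le e^{-9h_J/h}$ is smaller than any power of $\rho_J$, and $np_0(t_{J+1})\to\infty$. So the smallest observation is $0$ and the largest is $t_{J+1}$.

For $x<t_{J+1}$ we have $G_0(x)\ge p_0(t_{J+1})\ge c\rho_J^2$. Since $EY_n(x)^2\le EX^2/n$, we also have $\sup_x|Y_n(x)|\Gh(x)^{3/4}=O_p(n^{-1/2})$. For $x\ge t_{J+1}$ we have $|Y_n(x)|=G_0(x)$ and $\Gh(x)\le C\rho_{J+1}$. Hence $\delta_{1/4}(\emp_n)=O_p(\rho_J^4)$. By \eqref{eq:lip1}, $u=\lmle_n-\log\rho$ is $O_p(\rho_J^3)$ uniformly on $[0,t_J+1]$. As $\rho_J\le e^{-9J}$, it follows that $t_1,\ldots,t_J$ are all knots of $\lmle_n$.

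The MLE has knots only at observations. So $u=\sum_{i\le J+1}u_i\chi_i$ on $[0,t_{J+1}]$, where $u_i=u(t_i)$, and $\max|u|=O_p(h_J\rho_J^3)=o_p(1)$ on this interval. There we can write $\mle_n-\rho=\tilde\rho u$, with $e^{-\eta}\le\tilde\rho/\rho\le e^\eta$. The equalities in Lemma \ref{lem:char} give $\ip{\chi_i}{\mle_n}=\emp_n(t_i)$ for $i\le J+1$. Put
\[
f_i=\emp_n(t_i)-p_0(t_i),\qquad M_{il}=\sum_{z\le t_{J+1}}\chi_i(z)\chi_l(z)\tilde\rho(z).
\]
We obtain the tridiagonal system
\begin{equation}\label{eq:tri}
\begin{aligned}
M_{i,i-1}u_{i-1}+M_{ii}u_i+M_{i,i+1}u_{i+1}&=f_i,\qquad0\le i\le J,\\
M_{J+1,J}u_J+M_{J+1,J+1}u_{J+1}&=f_{J+1}+O(\rho_{J+1}),
\end{aligned}
\end{equation}
where the first term is absent for $i=0$. Let $\Lambda=e^{9\times0.861}>2319$ and $U_i=\max(|u_i|,\Lambda|u_{i-1}|)$.

\emph{A lower bound for $U_J$.} We have
\[
M_{J,J-1}\asymp M_{JJ}\asymp\rho_J,\qquad M_{J,J+1}\asymp\rho_J/h_J,\qquad M_{J+1,J+1}\asymp\rho_J/h_J^2.
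\]
Equation $J$ of \eqref{eq:tri} gives $|u_{J+1}|\le Ch_J(U_J+|f_J|/\rho_J)$. The last equation then gives
\[
|f_{J+1}|\le C(\rho_JU_J+|f_J|)/h_J+C\rho_{J+1}.
\]
By the binomial central limit theorem, $Z_k=f_{J+1}\{n/p_0(t_{J+1})\}^{1/2}\tod N(0,1)$. Also $\sqrt nf_J=O_p(\rho_J^{1/2})$. Since $(h_J/\rho_J)^{1/2}\ge\rho_J^{-0.862}$, we get
\begin{equation}\label{eq:lower}
\sqrt n\,U_J\ge\rho_J^{-0.862}\{c|Z_k|-o_p(1)\}.
\end{equation}

\emph{An upper bound for $U_J$.} Call $i$ regular if $h_{i-1}=h_i=h$. For such $i<J$, we have $\tilde\rho(t_i+j)/\rho(t_i)=e^{-9j/h+O(\eta)}$ for $|j|\le h$. As $h\to\infty$ and $\eta\to0$, Riemann sums give, uniformly in regular $i$,
\[
\frac{M_{ii}}{M_{i,i+1}}\to\frac{(2e^9-101)+(65-2e^{-9})}{7+11e^{-9}}=2309.5\ldots,\qquad
\frac{M_{i,i-1}}{M_{i,i+1}}\to e^9=8103.0\ldots.
\]
Fix $h$ and $\eta$ so that these ratios are at most $2312$ and $8200$. This choice does not depend on the $J_k$. Since $2312+8200/\Lambda<\Lambda$, the system \eqref{eq:tri} gives $U_{i+1}\le\Lambda U_i+C|f_i|/\rho_i$. Therefore
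\[
\rho_{i+1}^{0.861}U_{i+1}\le\rho_i^{0.861}U_i+C\rho_i^{-0.139}|f_i|\qquad\text{for regular }i<J.
\]
Equation $0$ gives $U_1\le C(|u_0|+|f_0|)$. The other indices below $J$ that are not regular are $J_l$ and $J_l+1$ with $l<k$. At these, $U_{i+1}$ is at most $U_i+|f_i|$ times a constant determined by $J_1,\ldots,J_{k-1}$. Moreover, $\sqrt nE|f_i|\le p_0(t_i)^{1/2}$, which is at most $C\rho_i^{1/2}$ for regular $i$, and $\sum_i\rho_i^{0.361}\le C$. Iterating, we find
\begin{equation}\label{eq:upper}
\rho_J^{0.861}\sqrt n\,U_J\le D_k\{\sqrt n\,|u_0|+O_p(1)\},
\end{equation}
where the number $D_k$ depends only on $h,\eta,J_1,\ldots,J_{k-1}$.

Choose the sequence recursively with $J_k\ge\max(D_k,J_{k-1}+3)$. Then \eqref{eq:lower} and \eqref{eq:upper} give
\[
\sqrt n\,|u_0|\ge J^{-1}\rho_J^{-0.001}\{c|Z_k|-o_p(1)\}-O_p(1).
\]
As $\rho_J\le e^{-9J}$, the right side tends to infinity in probability. Finally, $\mle_n(0)-\rho(0)=\tilde\rho(0)u_0$ with $\tilde\rho(0)\ge e^{-\eta}\rho(0)$, and the theorem follows.\qed

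\end{document}
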